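# Fermat Distances: A Short Proof of Metric Approximation and Spectral Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fermat distances are shortest path metrics on a point cloud in which a hop costs a power of its length. García Trillos, Little, McKenzie, and Murphy proved that, for samples from a density on a compact manifold, these metrics locally approximate a density-weighted geodesic distance with quadratic error. We give a short proof of their theorem. The two distances are compared to first order at one small scale, and the comparison is then summed along paths. The argument needs no expansion of geodesics and assumes no result from percolation theory. It gives a stronger estimate, valid simultaneously for all pairs of points on the manifold. We also recover the convergence rates for eigenvalues and eigenvectors of Fermat graph Laplacians.

## 1 Introduction

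Many methods for analyzing a point cloud begin by replacing the Euclidean distance with a metric learned from the data. *Fermat distances* do so by charging $\|u-v\|^p$ for a hop between data points $u$ and $v$, and minimizing the total charge over paths. When $p>1$, cheap paths make many short hops, so they follow the support of the data and favor regions of high density.

For a homogeneous Poisson process, this is the Euclidean first-passage percolation model of Howard and Newman (1997, 2001). Convergence to a continuum metric for non-uniform samples was proved, without rates, by Hwang et al. (2016), Groisman et al. (2022), and Fernández et al. (2023). Little et al. (2022) obtained rates for uniform densities. The first rate for general densities on manifolds is the local metric approximation theorem of García Trillos, Little, McKenzie, and Murphy (2024), who applied it to graph Laplacians. We refer to that paper as GLMM, and use the numbering of its July 2023 arXiv version.

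The proof in GLMM treats a pair $x,y$ at its own scale $d(x,y)$. At that scale the variation of the density is as large as the permitted error, so it must be computed. The proof therefore expands Fermat geodesics to third order, and combines this with two curvature perturbation lemmas, two locality lemmas, and a de-Poissonization argument. It also imports the moderate deviation theorem of Howard and Newman (2001) and a localization result of Hwang et al. (2016).

### 1.1 Summary of Contributions

Our proof rests on three simplifications.

First, we work at a single scale $r$, much smaller than every distance covered by the theorem. An error $O(r^2)$ at this scale sums to $O(r\,d(x,y))=o(d(x,y)^2)$ along a path. No constant needs to be computed, and first-order geometry suffices.

Second, we study paths from the center of a ball to its boundary that use only points of the ball. This quantity is local by definition, so we never need to show that optimal paths stay near their endpoints. In normal coordinates of the Fermat metric, the relevant balls are exactly Euclidean.

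Third, a crude fluctuation bound in flat space is enough. We prove it directly from Talagrand's inequality.

Several ingredients come from earlier work. Trapping the sample between homogeneous Poisson processes follows Hwang et al. (2016) and GLMM. Passing from local to global estimates by cutting paths appears, without rates, in Hwang et al. (2016), and for related models in Dubin et al. (2026) and Gallo et al. (2026). The shortness of optimal hops is well known; see, for example, Gallo et al. (2026, Lemma 3.3).

Talagrand (1995) applied his inequality to lattice passage times, and Hwang et al. (2016) used it for power-weighted paths. Our bound on the number of hops is a continuum form of the path counting in Kesten (1986). The deduction of near-additivity from concentration and isotropy follows Howard and Newman (2001, Section 4), and we finish it with the limit argument of Hyers (1941). The spectral argument adapts Burago et al. (2014) and García Trillos et al. (2020), with a partition as in Calder and García Trillos (2022).

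#### 1.1.1 Outline of Paper

Section 2 gives definitions and standard tools, and Section 3 states the results. Section 4 proves the metric approximation, and Section 5 applies it to graph Laplacians. Section 6 concludes. Appendix A proves the flat fluctuation bound.

## 2 Background

Let $\mathcal M\subset\mathbb R^D$ be an $m$-dimensional manifold with geodesic distance $d$, and let $\nu$ be a probability measure on $\mathcal M$ with density $\rho$. Table 1 collects further notation.

| Notation | Definition |
|---|---|
| $\mathcal X_n$ | first $n$ terms of an i.i.d. sequence $x_1,x_2,\dots$ with law $\nu$ |
| $H$ | Poisson point process (PPP) of intensity one on $\mathbb R^m$ |
| $B_t,\ S_t$ | closed ball and sphere of radius $t$ about $0\in\mathbb R^m$ |
| $\omega_m$ | volume of $B_1$ |
| $a$ | $(p-1)/m$ |
| $\gamma$ | $\max\{1,p/m\}$ |

*Table 1: Notation.*

### 2.1 Fermat Distances

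Fix $p\ge1$. A *path from $x$ to $y$ through $X$* is a sequence $x=z_0,z_1,\dots,z_k=y$ whose interior vertices lie in $X$. Its *cost* is $\sum_i\|z_i-z_{i-1}\|^p$, and $T_X(x,y)$ is the infimum of the cost over such paths. Enlarging $X$ cannot increase $T_X$. Optimal paths are always taken without loops. The normalized discrete Fermat distance is
$$\tilde\ell_p^p(x,y)=n^aT_{\mathcal X_n}(x,y).$$

The continuum Fermat distance $\mathcal L$, written $\mathcal L_p^p$ in GLMM, is the geodesic distance of the metric $g_p=\rho^{-2a}g$, where $g$ is induced from $\mathbb R^D$. The *time constant* $\mu=\mu(m,p)$ is the limit in probability of $T_H(0,te_1)/t$ as $t\to\infty$. It equals $1$ when $p=1$. For $p>1$, its existence and positivity are reproved below.

### 2.2 Laplace Operators

Let $V$ be the volume measure of $g_p$. Then $d\nu=\varrho\,dV$ with $\varrho=\rho^p$. The eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$ of $\Delta_{2,p}=-\varrho^{-2}\operatorname{div}_p(\varrho^2\nabla_p\,\cdot)$ are the min-max values of $\mathcal D(f)/\|f\|^2$, where
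$$\mathcal D(f)=\int|\nabla_pf|_{g_p}^2\,\varrho^2\,dV,\qquad \|f\|^2=\int f^2\varrho^2\,dV.$$

Given a bandwidth $h$, define weights and degrees by
$$w_{ij}=\frac{\mathbf 1\{\tilde\ell_p^p(x_i,x_j)\le\mu h\}}{\omega_mnh^m},\qquad q_i=\sum_jw_{ij}.$$
The eigenvalues $\lambda_k^n$ of the random walk graph Laplacian are the min-max values of $\mathcal E(u)/\|u\|_n^2$, where
$$\mathcal E(u)=\frac{m+2}{nh^2}\sum_{i,j}w_{ij}(u_i-u_j)^2,\qquad \|u\|_n^2=\frac1n\sum_iq_iu_i^2.$$
We write $\psi_k$ for corresponding orthonormal eigenvectors, with $\psi_1$ constant.

### 2.3 Probabilistic Tools

We use mapping, thinning, and superposition of PPPs, together with three general facts.

- **Chernoff bound.** If $N$ is binomial or Poisson and $0<\delta\le1$, then $\mathbb P(|N-\mathbb EN|\ge\delta\,\mathbb EN)\le2e^{-\delta^2\mathbb EN/3}$.
- **Mecke formula** (Last and Penrose, 2017, Theorem 4.4). For measurable $F\ge0$, the expected sum of $F(z_1,\dots,z_k)$ over ordered tuples of distinct points of $H$ is $\int F\,dz_1\cdots dz_k$.
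- **Talagrand's inequality** (Talagrand, 1995, Theorem 4.1.1, with equal weights on a set of coordinates). Let $A,A'$ be events in a finite product of probability spaces. Suppose that for each $\omega\in A$ there is a set of at most $k$ coordinates such that every $\omega'\in A'$ differs from $\omega$ in at least $j$ of them. Then $\mathbb P(A)\mathbb P(A')\le e^{-j^2/(4k)}$.

## 3 Set-up and Main Results

### 3.1 Notation and Assumptions

**Assumption 3.1.** The manifold $\mathcal M$ is smooth, embedded, compact, connected, and without boundary, and $m\ge2$. The density $\rho$ is smooth, with $\beta^{-1}\le\rho\le\beta$, $\|\nabla\rho\|\le L_1$, and $\|\nabla^2\rho\|\le L_2$.

This assumption holds throughout. By compactness, $\mathcal L$, $d$, and the Euclidean distance are comparable on $\mathcal M$. Let $\mathcal R$ be the reach of $\mathcal M$, and let $K$ bound the absolute values of its sectional curvatures.

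Unless stated otherwise, the constants $C,c>0$ and those implicit in $O(\cdot)$ depend only on $\mathcal M,\rho,p$. They may change from line to line. Thresholds for $n$ never depend on the points $x,y$.

### 3.2 Statements of Main Results

Our goal is the following result, which is Theorem 3.2 of GLMM.

**Theorem 3.2 (Local Metric Approximation).** *Fix $\epsilon\in(0,1/(8p+6))$ and put $\kappa=\frac{2\epsilon}3\min\{\frac1m,\frac1p\}$. For $n$ large enough and any $x,y\in\mathcal M$ with*
$$2(n\beta/2)^{-\frac1m(\frac13-\epsilon)}\le d(x,y)\le C_{\mathcal M,\rho,p},$$
*the bound*
$$|\tilde\ell_p^p(x,y)-\mu\mathcal L(x,y)|\le C_1\mathcal L(x,y)^2+C_2\mathcal L(x,y)^3$$
*holds with probability at least $1-C_\epsilon n\exp(-c_\epsilon(\frac n{4\beta})^\kappa)$. Here*
$$C_1=\beta^a\left(\tfrac52\mu aL_1\beta+1\right),\qquad C_2=C_{p,m,\beta}\left(\mathcal R^{-2}+K(1+L_1)+L_1^2+L_2\right).$$

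We deduce it from a statement about all pairs of points at once.

**Theorem 3.3 (Uniform Metric Approximation).** *Let $p>1$. There are $C,c>0$ with the following property. Suppose $n\ge3$, $s\ge\log n$, and*
$$r:=\left(s^{4\gamma}n^{-1/m}\right)^{1/3}\le c.$$
*Then, with probability at least $1-e^{-s}$,*
$$|\tilde\ell_p^p(x,y)-\mu\mathcal L(x,y)|\le Cr\,(\mathcal L(x,y)+r)\qquad\text{for all }x,y\in\mathcal M.$$
*The same holds when $\mathcal X_n$ is replaced by a PPP of intensity $n\rho$.*

Taking $s=2\log n$ gives the uniform rate $n^{-1/(3m)}(\log n)^{4\gamma/3}$. This answers the question, raised in the conclusion of GLMM, of whether their local estimate extends globally.

**Theorem 3.4 (Spectral Convergence).** *Let $\epsilon,\kappa$ be as in Theorem 3.2, let $h\asymp n^{-\frac1m(\frac13-\epsilon)}$, and fix $k$. There is $C_0=C_0(m,p,\beta,L_1)$ such that, for $n$ large enough, with probability at least $1-2\exp(-n^\kappa)$,*
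$$|\lambda_k^n-\lambda_k|\le C_0h\lambda_k.$$
*If $\lambda_2<\lambda_3$ and $f$ is a normalized eigenfunction for $\lambda_2$, then on the same event, for a suitable sign of $\psi_2$,*
$$\big\|f|_{\mathcal X_n}-\psi_2\big\|_n^2\le C_0h\Big(1+\frac{\lambda_2}{\lambda_3-\lambda_2}\Big).$$

**Remark 3.5.** Theorem 3.4 gives the rates of Theorems 3.3 and 3.5 of GLMM, with $h$ of the order chosen in their proof. Their statements leave the factor $\mu$ in the weights implicit; without it the limiting operator is $\mu^{-2}\Delta_{2,p}$. They also discretize $f$ by averaging over cells within distance $o(h)$ of the sample points. This changes $f|_{\mathcal X_n}$ by $o(h)$ uniformly and does not affect the bound.

## 4 Discrete-to-Continuum Fermat Distance Approximation

### 4.1 Background and Outline for Proof of Theorem 3.3

We assume $p>1$ until the proof of Theorem 3.2. There are three ingredients.

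1. **Lemma 4.1.** In a dense point cloud, optimal hops are short. Paths can therefore be cut and joined cheaply.
2. **Proposition 4.2.** In flat space, going from the center of $B_t$ to any boundary point costs about $\mu t$.
3. **Lemma 4.3.** On $\mathcal M$, we have $\tilde\ell_p^p=\mu\mathcal L+O(r^2)$ at distances up to $3r$.

In the first lemma, $(\Omega,\mathsf d)$ is either $(\mathcal M,\mathcal L)$ or a closed Euclidean ball with its usual distance. In the latter case the constants depend only on $p$. A set $X\subset\Omega$ is *$b$-dense* if every point of $\Omega$ is within $\mathsf d$-distance $b$ of $X$.

**Lemma 4.1 (Dense Point Clouds).** *Let $X\subset\Omega$ be finite and $b$-dense. For all points of $\Omega$:*

(a) *$T_X(x,y)\le Cb^{p-1}(\|x-y\|+b)$.*

(b) *Every hop of an optimal path has length at most $Cb$.*

(c) *$T_X(x,y)\le T_X(x,z)+T_X(z,y)+Cb^p$.*

(d) *$|T_X(x,y)-T_X(x',y')|\le Cb^p$ if $\mathsf d(x,x')\le b$ and $\mathsf d(y,y')\le b$.*

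**Proof.** Divide a minimizing geodesic from $x$ to $y$ into $\lceil\mathsf d(x,y)/b\rceil$ equal pieces. Move each interior division point to a point of $X$ within distance $b$. All hops then have $\mathsf d$-length at most $3b$, which gives (a).

A hop $uv$ of an optimal path is itself optimal, so $\|u-v\|^p\le Cb^{p-1}(\|u-v\|+b)$. Since $p>1$, this gives (b).

For (c), concatenate two optimal paths and delete the vertex $z$ between them. For (d), move the endpoints of an optimal path. By (b), each operation creates at most two new hops, of length at most $Cb$. ∎

**Proposition 4.2 (Crossing a Flat Ball).** *The limit $\mu$ exists and lies in $(0,\infty)$. There is $C=C(m,p)$ such that, for $t>0$ and $s\ge3+\log\max\{1,t\}$, with probability at least $1-e^{-s}$,*
$$\max_{v\in S_t}|T_{H\cap B_t}(0,v)-\mu t|\le Cs^{2\gamma}\sqrt{1+t}.$$

**Proof.** See Appendix A. ∎

### 4.2 Approximation at a Single Scale

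Let $n,s,r$ be as in Theorem 3.3. Since $r^3\ge n^{-1/m}$, taking $c$ small makes $r$ small and $n$ large.

Put $b=C(s/n)^{1/m}$. We can cover $(\mathcal M,\mathcal L)$ by $O(n)$ balls of radius $b/2$, each of $\nu$-mass at least $cb^m$. If the constant in $b$ is large enough, a union bound shows that $\mathcal X_n$ is $b$-dense with probability at least $1-e^{-4s}$. The definition of $r$ gives
$$b\le Cr^3,\qquad n^ab^p\le Cr^3,\qquad nr^2\ge n^{1/3}s. \tag{1}$$

**Lemma 4.3 (Approximation at Scale $r$).** *Fix $x,y\in\mathcal M$ with $0<\ell:=\mathcal L(x,y)\le3r$. With probability at least $1-Ce^{-4s}$,*
$$|\tilde\ell_p^p(x,y)-\mu\ell|\le Cr^2.$$

**Proof.** *Flattening.* Identify the tangent space at $x$ with $\mathbb R^m$ using the Euclidean inner product. Let $\Phi$ be the exponential map of $g_p$ at $x$, and put $R=\rho(x)^a\ell$. Then $\Phi$ maps $B_R$ diffeomorphically onto $U=\{z:\mathcal L(x,z)\le\ell\}$, and $y\in\partial U=\Phi(S_R)$.

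As a map into $\mathbb R^D$, $\Phi$ has an isometric differential at $0$. By compactness, its second derivatives are bounded uniformly in $x$. Hence $d\Phi=d\Phi_0+O(r)$ on the convex set $B_R$. It follows that the pullback of $\nu$ has density $(1+O(r))\rho(x)$ on $B_R$, and that
$$\|\Phi(u)-\Phi(v)\|=(1+O(r))\|u-v\|,\qquad u,v\in B_R. \tag{2}$$

*Coupling.* Let $N_\pm$ be Poisson variables with means $(1\pm r)n$, independent of the sample. By (1) and the Chernoff bound, $N_-\le n\le N_+$ except with probability $Ce^{-4s}$.

The sets $\Phi^{-1}(\mathcal X_{N_\pm}\cap U)$ are PPPs on $B_R$ whose intensities lie between the constants $\sigma_\pm=(1\pm Cr)n\rho(x)$. Thin the one indexed by $N_-$, and add independent points to the one indexed by $N_+$. This produces homogeneous PPPs $H_\pm$ on $B_R$, of intensities $\sigma_\pm$, such that
$$H_-\subset\Phi^{-1}(\mathcal X_n\cap U)\subset H_+\qquad\text{whenever }N_-\le n\le N_+. \tag{3}$$

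The dilation $\sigma_\pm^{1/m}H_\pm$ has intensity one on a ball of radius $t=\sigma_\pm^{1/m}R$, and $1+t\le Cn^{1/m}r\le n$. Apply Proposition 4.2 with $4s$ in place of $s$. Except with probability $2e^{-4s}$, for both signs and all $v\in S_R$,
$$n^aT_{H_\pm}(0,v)=\mu\Big(\frac n{\sigma_\pm}\Big)^aR+O\Big(n^{-1/m}s^{2\gamma}\sqrt{n^{1/m}r}\Big)=\mu\ell+O(r^2).$$
The last step uses $s^{2\gamma}n^{-1/(2m)}=r^{3/2}$. By (2), (3), and monotonicity in the point set,
$$n^aT_{\mathcal X_n\cap U}(x,z)=\mu\ell+O(r^2)\qquad\text{for all }z\in\partial U. \tag{4}$$

*Removing the restriction to $U$.* Taking $z=y$ in (4) gives the upper bound on $\tilde\ell_p^p(x,y)$. For the lower bound, we may assume that $\mathcal X_n$ is $b$-dense. Follow an optimal path from $x$ to $y$ until its first vertex outside the interior of $U$. By Lemma 4.1(b), the preceding vertex is within $Cb$ of some $z\in\partial U$. Ending the path at $z$ instead gives
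$$T_{\mathcal X_n\cap U}(x,z)\le T_{\mathcal X_n}(x,y)+Cb^p.$$
The lower bound now follows from (4) and (1). ∎

### 4.3 From a Single Scale to All Scales

**Proof of Theorem 3.3.** Fix a deterministic $b$-dense subset of $\mathcal M$ with $O(n)$ points. Apply Lemma 4.3 to all its pairs at distance at most $3r$, and require also that $\mathcal X_n$ be $b$-dense. The total failure probability is at most $Cn^2e^{-4s}\le e^{-s}$. On the remaining event, Lemma 4.1(d) and (1) give a constant $C_*$ such that
$$|\tilde\ell_p^p(u,v)-\mu\mathcal L(u,v)|\le C_*r^2\qquad\text{whenever }\mathcal L(u,v)\le2r. \tag{5}$$

Now let $x\ne y$ be arbitrary. Divide a minimizing $g_p$-geodesic between them into $\lceil\mathcal L(x,y)/r\rceil$ equal pieces. By (5), Lemma 4.1(c), and (1),
$$\tilde\ell_p^p(x,y)\le\mu\mathcal L(x,y)+Cr^2\big(1+\mathcal L(x,y)/r\big).$$

Conversely, follow an optimal discrete path from $x$ to $y$. Start a new piece whenever a vertex is at $\mathcal L$-distance at least $r$ from the start of the current piece. Let $\ell_1,\dots,\ell_J$ be the $\mathcal L$-distances between the endpoints of the pieces. Each is at most $r+Cb\le2r$. All but the last are at least $r$, so $J\le1+\sum_i\ell_i/r$. By (5),
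$$\tilde\ell_p^p(x,y)\ge\sum_{i=1}^J(\mu\ell_i-C_*r^2)\ge(\mu-C_*r)\sum_{i=1}^J\ell_i-C_*r^2\ge(\mu-C_*r)\mathcal L(x,y)-C_*r^2.$$
The last step uses $C_*r<\mu$ and the triangle inequality.

For a PPP of intensity $n\rho$ the proof is the same, with the process itself in place of $\mathcal X_n$ and $\mathcal X_{N_\pm}$. ∎

**Proof of Theorem 3.2.** Let $p>1$ and take $s=n^\kappa$. Since $\kappa=2\epsilon/(3m\gamma)$, we have
$$r=n^{-\frac1m(\frac13-\frac{8\epsilon}9)}. \tag{6}$$
The lower bound on $d(x,y)$ gives $r\le Cn^{-\epsilon/(9m)}\mathcal L(x,y)$. By Theorem 3.3, for large $n$ and with probability at least $1-\exp(-n^\kappa)$,
$$|\tilde\ell_p^p(x,y)-\mu\mathcal L(x,y)|\le Cn^{-\epsilon/(9m)}\mathcal L(x,y)^2\le\mathcal L(x,y)^2.$$
Since $\beta\ge1$, $C_1\ge1$, and $C_2\ge0$, the theorem follows with $C_\epsilon=c_\epsilon=1$.

If $p=1$, then $\tilde\ell_p^p(x,y)=\|x-y\|$, $\mathcal L=d$, and $\mu=1$. A unit speed geodesic $\alpha$ has uniformly bounded acceleration in $\mathbb R^D$, so
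$$\langle\alpha'(t),\alpha'(0)\rangle=1-\tfrac12\|\alpha'(t)-\alpha'(0)\|^2\ge1-Ct^2.$$
Integrating gives
$$0\le d(x,y)-\|x-y\|\le Cd(x,y)^3. \tag{7}$$
The right side is at most $d(x,y)^2$ when $d(x,y)\le1/C$. ∎

**Remark 4.4.** Connectedness is not needed for Theorem 3.2. When $d(x,y)$ is small, a hop between components costs more than the direct hop from $x$ to $y$. The proof can then be run in the component containing $x$.

## 5 Continuum Limits of Graph Laplace Operators

This section proves Theorem 3.4. Take $s=n^\kappa$ and $r$ as in (6), so that $h^2\ll r\ll h$. All geometric objects refer to $g_p$. The constants $C$ may now depend on $k$, while $C_0$ depends only on $m,p,\beta,L_1$.

Write $A\preceq B$ if $A\le(1+C_0h)B$, and $A\approx B$ if also $B\preceq A$. For large $n$ these relations absorb factors $1+O(r+h^2)$. We have $\varrho(x)\approx\varrho(y)$ when $\mathcal L(x,y)\le2h$. In normal coordinates $y=\exp_x\xi$ with $|\xi|\le2h$, we have $dV(y)=(1+O(h^2))\,d\xi$.

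### 5.1 Kernels, Degrees, and Dirichlet Energies

The Voronoi cells of a maximal $r^2$-separated subset of $\mathcal M$ have diameter at most $2r^2$ and $\nu$-mass at least $cr^{2m}$. There are $O(n)$ of them. Since $m\ge2$, we have $nr^{2m+2}\ge s^8$. By the Chernoff bound, with probability at least $1-e^{-s}$, the number of sample points in every cell is within a factor $1\pm r$ of its mean. We work on this event and, if $p>1$, on the event of Theorem 3.3.

Split each cell into parts of equal mass, one for each of its sample points. This gives a partition $U_1,\dots,U_n$ of $\mathcal M$ with $\nu(U_i)\approx1/n$ and with all of $U_i$ within $2r^2$ of $x_i$. Put $h_\pm=(1\pm Cr)h$. For $x\in U_i$ and $y\in U_j$, Theorem 3.3 (or (7), if $p=1$) gives
$$\mathbf 1\{\mathcal L(x,y)\le h_-\}\le\mathbf 1\{\tilde\ell_p^p(x_i,x_j)\le\mu h\}\le\mathbf 1\{\mathcal L(x,y)\le h_+\}. \tag{8}$$

Let $Z_t=\int_{B_t}\xi_1^2\,d\xi=\omega_mt^{m+2}/(m+2)$, and define
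$$e_tf(x)=\frac1{Z_t}\int_{\mathcal L(x,y)\le t}(f(y)-f(x))^2\,dV(y),\qquad E_t(f)=\int e_tf\;\varrho^2\,dV.$$
Integrating (8) against $d\nu(y)$ gives $q_i\approx\varrho(x)$ on $U_i$. For $\bar u=\sum_iu_i\mathbf 1_{U_i}$, this and (8) yield
$$\|u\|_n^2\approx\|\bar u\|^2,\qquad E_{h_-}(\bar u)\preceq\mathcal E(u)\preceq E_{h_+}(\bar u). \tag{9}$$

### 5.2 Convergence of Eigenvalues

*Upper bound.* Let $f$ lie in the span of the first $k$ eigenfunctions, and put $u=f|_{\mathcal X_n}$. This span is finite-dimensional, so the derivatives of $f$ of orders one to three are bounded by $C\mathcal D(f)^{1/2}\le C\|f\|$. In particular, $|\bar u-f|\le Cr^2\mathcal D(f)^{1/2}$.

For $|\xi|\le h_+$, Taylor's formula gives
$$(\bar u(\exp_x\xi)-\bar u(x))^2=\langle\nabla f,\xi\rangle^2+\langle\nabla f,\xi\rangle\nabla^2f(\xi,\xi)+O(h^4+hr^2)\,\mathcal D(f).$$
The cubic term is odd in $\xi$, so $e_{h_+}\bar u=|\nabla f|^2+O(h^2+r)\mathcal D(f)$. By (9),
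$$\mathcal E(u)\preceq\mathcal D(f),\qquad\|u\|_n^2\approx\|f\|^2. \tag{10}$$
The min-max principle gives $\lambda_k^n\preceq\lambda_k$.

*Lower bound.* Put $t=h_-$ and $\chi(x,y)=\frac12(t^2-\mathcal L(x,y)^2)_+$. For bounded $f$, define the Lipschitz function
$$\Lambda f(x)=\frac1{Z(x)}\int\chi(x,y)f(y)\,dV(y),\qquad Z(x)=\int\chi(x,y)\,dV(y).$$
In normal coordinates, $\nabla_x\chi=\xi\,\mathbf 1\{|\xi|<t\}$. Integrating $\chi$ and $\nabla_x\chi$ gives $Z=(1+O(h^2))Z_t$ and $|\nabla Z|\le ChZ_t$. At each point $x$ we have
$$(\Lambda f-f)^2+\big[\Lambda(f^2)-(\Lambda f)^2\big]=\Lambda\big[(f-f(x))^2\big]\le Ch^2e_tf, \tag{11}$$
where both terms on the left are nonnegative. We also have
$$Z\,\nabla\Lambda f=\int_{|\xi|<t}\xi\,(f(y)-f(x))\,dV(y)-(\Lambda f-f)\nabla Z.$$
Test this identity against a unit vector, and apply the Cauchy–Schwarz inequality and (11). This gives $|\nabla\Lambda f|^2\le(1+Ch^2)e_tf$.

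By symmetry of $\chi$, we have $\int\Lambda(f^2)\varrho^2\,dV\approx\|f\|^2$. Using (11) once more, we obtain
$$\mathcal D(\Lambda f)\preceq E_t(f),\qquad\|f\|^2\preceq\|\Lambda f\|^2+Ch^2E_t(f).$$
Take $f=\bar u$ with $u\in\operatorname{span}(\psi_1,\dots,\psi_k)$. Since $\lambda_k^n\le C$, these bounds and (9) give $\mathcal D(\Lambda\bar u)\preceq\lambda_k^n\|u\|_n^2$ and $\|u\|_n^2\preceq\|\Lambda\bar u\|^2$. Thus $u\mapsto\Lambda\bar u$ is injective on this span, and the min-max principle gives $\lambda_k\preceq\lambda_k^n$.

### 5.3 Convergence of Eigenvectors

Let $f$ be the normalized eigenfunction for $\lambda_2$. Write $u=f|_{\mathcal X_n}=\sum_ic_i\psi_i$, with the sign of $\psi_2$ chosen so that $c_2\ge0$. By (10), $|\sum_ic_i^2-1|\le C_0h$. Polarizing the norm comparison in (10) on $\operatorname{span}(1,f)$ gives $|c_1|\le C_0h$. Therefore
$$(\lambda_3^n-\lambda_2^n)\sum_{i\ge3}c_i^2\le\mathcal E(u)-\lambda_2^n\sum_{i\ge2}c_i^2\le C_0h\lambda_2.$$
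For large $n$, the eigenvalue bounds give $\lambda_3^n-\lambda_2^n\ge(\lambda_3-\lambda_2)/2$. Since $(1-c_2)^2\le|1-c_2^2|$, we conclude that
$$\|u-\psi_2\|_n^2\le C_0h+2\sum_{i\ge3}c_i^2\le C_0h\Big(1+\frac{\lambda_2}{\lambda_3-\lambda_2}\Big).$$
This completes the proof of Theorem 3.4. ∎

## 6 Conclusions and Future Work

A first-order comparison in one small ball, summed along paths, proves the metric approximation theorem of GLMM and extends it to all pairs of points. The exponent $1/(3m)$ comes from balancing the relative distortion $r$ of the chart against the relative fluctuation $(n^{1/m}r)^{-1/2}$ of the flat model. We do not claim that it is optimal, and a better bound on either term would improve it. As in GLMM, the sample size needed in Theorem 3.2 is not explicit. It would be useful to quantify it in terms of the reach and the density.

## Appendix A. Crossing a Flat Ball: Proof of Proposition 4.2

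In this appendix $p>1$, and constants depend only on $m$ and $p$. For $v\in S_t$, put $\tau(v)=T_{H\cap B_t}(0,v)$. By rotation invariance, the law of $\tau(v)$ depends only on $t$. Let $\phi(t)$ be a median of this law.

**Lemma A.1 (Concentration about the Median).** *Let $t\ge1$ and $s\ge3+\log t$. With probability at least $1-e^{-s}$, the following hold for every $v\in S_t$.*

(a) *An optimal path for $\tau(v)$ has at most $C(\tau(v)+s)$ hops, each of length at most $Cs^{1/m}$.*

(b) *$|\tau(v)-\phi(t)|\le Cs^{2\gamma}\sqrt t$.*

**Proof.** Put $X=(H\cap B_t)\cup\{0\}$, so that $\tau(v)=T_X(0,v)$. Let $b=Cs^{1/m}\ge2$. If $b\ge t$, then $X$ is $b$-dense in $B_t$. Otherwise, cover $B_t$ by $O(t^m)$ balls of radius $b/2$ centered in $B_t$. Each meets $B_t$ in volume at least $cb^m$. Since $t\le e^s$, a large enough constant in $b$ makes $X$ $b$-dense except with probability $e^{-2s}$.

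To count hops, choose $\theta$ with $\int_{\mathbb R^m}e^{1-\theta\|z\|^p}dz=\frac12$. Set $z_0=0$ and
$$W=\sum_{k\ge0}\ \sum_{\substack{z_1,\dots,z_k\in H\\ \text{distinct}}}\exp\Big(k-\theta\sum_{i=1}^k\|z_i-z_{i-1}\|^p\Big).$$
The Mecke formula gives $\mathbb EW=\sum_k2^{-k}=2$. Let $G$ be the event that $X$ is $b$-dense and that the terms of $W$ with all $z_i\in B_t$ are each at most $e^{2s}$. Then $G$ depends only on $H\cap B_t$, and Markov's inequality gives $\mathbb P(G^c)\le3e^{-2s}\le\frac14$.

On $G$, an optimal path for $\tau(v)$ has at most $\theta\tau(v)+2s$ interior vertices. Together with Lemma 4.1(b), this proves (a). By Lemma 4.1(a) and $b^p\le Cs^\gamma$, the number of interior vertices is also at most $Cs^\gamma t$.

For (b), regard the restrictions of $H\cap B_t$ to the unit lattice cubes as independent coordinates. Fix $v\in S_t$, a configuration $\omega\in G$, and an optimal path $\pi$ for $\omega$. The interior vertices of $\pi$ occupy at most $Cs^\gamma t$ cubes. Suppose $\omega'\in G$ differs from $\omega$ in exactly $j$ of these cubes.

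For each of the $j$ cubes, move all interior vertices of $\pi$ in that cube to a single point of $X(\omega')$ within distance $b$ of one of them. Then erase loops. The result is a path through $X(\omega')$ whose hops have length at most $Cb$. It visits each replacement point at most once, so all but at most $2j$ of its hops are distinct hops of $\pi$. Hence
$$\tau(v;\omega')\le\tau(v;\omega)+Cjs^\gamma.$$

An increase of $\delta>0$ in $\tau(v)$ therefore requires $j\ge c\delta/s^\gamma$. For every $u\in\mathbb R$, Talagrand's inequality gives
$$\mathbb P\big(G,\ \tau(v)\le u\big)\;\mathbb P\big(G,\ \tau(v)\ge u+\delta\big)\le\exp\Big(-\frac{c\delta^2}{s^{3\gamma}t}\Big).$$
When $u=\phi(t)$, the first factor is at least $\frac14$. When $u=\phi(t)-\delta$, the second is. Taking $\delta=C's^{2\gamma}\sqrt t$, we obtain
$$\mathbb P\big(G,\ |\tau(v)-\phi(t)|\ge\delta\big)\le8\exp\big(-c(C')^2s\big).$$

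Take a union bound over a $1$-dense subset of $S_t$ with $O(t^m)$ points. For $C'$ large, this costs probability at most $e^{-2s}$. Lemma 4.1(d) extends the estimate to all of $S_t$. The total failure probability is at most $4e^{-2s}\le e^{-s}$. ∎

**Proof of Proposition 4.2.** View each path as a polygonal line. Subdividing a hop does not increase its cost, since $p\ge1$. Cutting a path where it first meets $S_t$ therefore shows that
$$\min_{v'\in S_t}\tau(v')\le T_H(0,v)\le\tau(v),\qquad v\in S_t. \tag{12}$$

Put $\zeta(t)=(3+\log t)^{2\gamma}\sqrt t$. We claim that
$$|\phi(t+t')-\phi(t)-\phi(t')|\le C\zeta(t+t'),\qquad t,t'\ge1. \tag{13}$$
Let $w=(t+t')e_1$, and apply Lemma A.1 with $s=3+\log(t+t')$ to the three balls $B_t$, $w+B_{t'}$, and $B_{t+t'}$. Since $3e^{-s}<1$, some configuration satisfies all three conclusions. Fix one. By (12),
$$|T_H(0,w)-\phi(t+t')|\le C\zeta(t+t').$$

The first two balls meet only at $te_1$. Any path from $0$ to $w$ thus has an initial piece inside $B_t$ from $0$ to $S_t$, and a non-overlapping final piece inside $w+B_{t'}$ from $w+S_{t'}$ to $w$. Hence
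$$T_H(0,w)\ge\phi(t)+\phi(t')-C\zeta(t+t').$$
Conversely, join the optimal paths from $0$ and from $w$ to $te_1$ in their respective balls, and delete the vertex $te_1$. By Lemma A.1(a), the new hop costs at most $Cs^\gamma$. Hence
$$T_H(0,w)\le\phi(t)+\phi(t')+C\zeta(t+t').$$
These three bounds prove (13).

For $t\ge1$ we have $\sum_{j\ge1}2^{-j}\zeta(2^jt)\le C\zeta(t)$. So (13) with $t'=t$ shows that $\bar\phi(t)=\lim_j2^{-j}\phi(2^jt)$ exists for every $t>0$, and that
$$|\bar\phi(t)-\phi(t)|\le C\zeta(t),\qquad t\ge1.$$
Applying (13) to $2^jt$ and $2^jt'$ and letting $j\to\infty$ shows that $\bar\phi$ is additive. It is also nonnegative, hence monotone, and so $\bar\phi(t)=\mu t$ for some $\mu\in[0,\infty)$.

Lemma A.1(b) now gives the stated estimate for $t\ge1$. For $t<1$ the estimate is immediate from $0\le\tau(v)\le1$. By (12), $T_H(0,te_1)/t\to\mu$ in probability, so $\mu$ is the time constant.

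Finally, a hop of length $u$ satisfies $u\le1+u^p$. Sum this along an optimal path, and use Lemma A.1 with $s=3+\log t$. This gives $t\le C(\mu t+\zeta(t))$ for all $t\ge1$. Letting $t\to\infty$ shows that $\mu>0$. ∎
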